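\documentclass[11pt]{article}
\usepackage{amsfonts,amsmath,amssymb,amsthm}
\usepackage{fullpage}
\usepackage{natbib}
\newcommand{\cM}{{\mathcal M}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{informal}{Informal Theorem}
\newtheorem{property}{Property}

\begin{document}

\title{Single-Buyer Revenue Maximization with Imprecise Distribution:\\ A Proof by Averaging}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A seller offers one item to one buyer and knows the value distribution only up to an error $\epsilon$ in earth mover's distance. Li, Lu and Ye characterized a max-min optimal mechanism for regular distributions on a finite set of values. We give a short, self-contained proof of their theorem that uses no linear programming duality, minimax theorem or limiting argument. The distance is a weighted $\ell_1$ distance between revenue curves, so a suitable random price has an immediate revenue guarantee. The choice of the best guarantee then certifies the matching upper bound. The proof also gives a formula for the optimal revenue and a sorting algorithm, for regular and irregular distributions alike, and it adapts to distributions on $[0,\infty)$ with finite mean. Regularity is meant in the standard discrete sense. An example shows that the definition printed in the original paper does not suffice on general value sets.
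\end{abstract}

\section{Introduction}
A seller who knows the distribution of a buyer's value can do no better than to post a price \citep{myerson1981,riley1983}. This advice is fragile when the distribution is an estimate, because a small downward shift of values may destroy the revenue of the chosen price. \citet{li2019} measure the estimation error by the earth mover's distance and ask for the mechanism with the best worst-case revenue. Their main theorem says that the seller should randomize the price according to an explicit rule. This paper explains that theorem by an elementary argument.

\subsection{Our Problem and Results}
There is a single buyer, whose value lies in a known set $\{v_0<\dots<v_n\}$. The seller holds an estimate $f$. Nature may replace it by any distribution on the same set within distance $\epsilon$.

\begin{informal}
For every estimate on a finite value set, one of the following mechanisms is max-min optimal. The first posts the price $v_0$. The second posts a random price from among those whose revenue under $f$ reaches some threshold, giving $v_i$ probability proportional to $(v_i-v_{i-1})/v_i$. If $f$ is regular, these prices are consecutive.
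\end{informal}

The formal version is Theorem~\ref{thm_main}, which contains Theorem~1 of \citet{li2019}. The proof has two steps.
\begin{itemize}
\item\textbf{Averaging.} With weights $w_i=(v_i-v_{i-1})/v_i$, the earth mover's distance is the weighted $\ell_1$ distance between revenue curves. Nature can therefore lower the weighted average of the curve over a set $S$ by at most $\epsilon$ divided by the weight of $S$.
\item\textbf{Capping.} Let $\gamma$ be the best guarantee that the seller gets in this way or from the price $v_0$. Nature can afford to cut the revenue curve off at height $\gamma$, since otherwise the prices above the cut would guarantee more than $\gamma$.
\end{itemize}

Two points in the original statement need care, and Section~\ref{sec_irregular} gives an example for each. The discrete virtual value must include the gap between neighboring values. Also, ties may create additional optimal mechanisms of other forms, although without ties the optimum is unique. Section~\ref{sec_cont} treats distributions on $[0,\infty)$ with finite mean. The multi-buyer results of \citet{li2019} are outside our scope.

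\subsection{Previous Work on Robust Mechanism Design}
\citet{bergemann2011} study max-min pricing in a Prokhorov neighborhood, and \citet{carrasco2018} study it under moment conditions. Prices with density proportional to $1/v$ appear already in the minimax regret solution of \citet{bergemann2008}. For the earth mover's distance we know of three earlier arguments.
\begin{itemize}
\item\textbf{Linear programming.} \citet{li2019} dualize nature's problem and prove that the resulting variables are the payments of a truthful mechanism. They then pass to virtual values and examine the boundary points of a further program.
\item\textbf{A picture.} Section~3.1 of the same paper sketches a saddle point for continuous estimates, in which nature caps the revenue curve. That the capped distribution is the worst case for the proposed mechanism is asserted there without a derivation.
\item\textbf{The minimax theorem.} \citet{chen2024} exchange the moves of the seller and nature for general convex ambiguity sets. For this distance they solve the exchanged problem by capping, at a height determined by an integral equation. \citet{ma2026} restate that solution and follow the same route for a satisficing objective.
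\end{itemize}
The mechanism and the capped distribution are thus due to these authors. What we add is the way optimality is verified. We never solve nature's problem against a given mechanism, and we never exchange a maximum and a minimum. In the discrete theorem we do not solve an equation for the cap either. It is the largest of $n+1$ explicit numbers, and this one definition handles ties, $\epsilon=0$ and the corner solution $v_0$ together.

The individual tools are familiar. The averaging step is a case of the easy direction of Kantorovich--Rubinstein duality, and \citet{feng2026} also averages over prices to control Wasserstein error. Turning a maximal ratio into a linear inequality is the basic device of fractional programming \citep{dinkelbach1967}. Finding a cut-off by sorting is standard in projection onto an $\ell_1$ ball \citep{duchi2008}.

\section{Preliminaries}
Let $V=\{v_0,\dots,v_n\}$ with $0\le v_0<\dots<v_n$, and write $[n]=\{1,\dots,n\}$. For a distribution $g$ on $V$, let
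\[
q_i(g)=\sum_{j\ge i}g_j \qquad\text{and}\qquad R_i(g)=v_i\,q_i(g)
\]
be the sale probability and the revenue of the price $v_i$. We call $R(g)$ the \emph{revenue curve}. For $i\in[n]$ put $w_i=(v_i-v_{i-1})/v_i$, and let $w(S)=\sum_{i\in S}w_i$. The earth mover's distance is
\begin{equation}\label{eq_emd}
EMD(f,g)=\sum_{i\in[n]}(v_i-v_{i-1})\,|q_i(f)-q_i(g)|=\sum_{i\in[n]}w_i\,|R_i(f)-R_i(g)|.
\end{equation}
The first expression is the definition used by \citet{li2019}. The second follows by multiplying and dividing each term by $v_i$.

A mechanism $\cM=(x,p)$ gives type $v_i$ the item with probability $x_i\in[0,1]$ and charges $p_i$. All mechanisms are required to be individually rational (IR) and incentive compatible (IC):
\[
v_ix_i-p_i\ge0,\qquad v_ix_i-p_i\ge v_ix_j-p_j\qquad\text{for all } i,j.
\]
Posting a random price is such a mechanism. The revenue is $Rev(\cM,g)=\sum_i g_ip_i$. Given $\epsilon\ge0$ and an estimate $f$ with support $V$, the \emph{guarantee} of $\cM$ is the infimum of $Rev(\cM,g)$ over distributions $g$ on $V$ with $EMD(f,g)\le\epsilon$. A mechanism is \emph{optimal} if it has the largest guarantee.

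The estimate is \emph{regular} if its discrete virtual values \citep[see, e.g.,][]{cai2016}
\begin{equation}\label{eq_phi}
\phi_i=v_i-(v_{i+1}-v_i)\frac{q_{i+1}(f)}{f_i}\quad(i<n),\qquad \phi_n=v_n,
\end{equation}
are non-decreasing.

\section{Single Buyer Case}
For a nonempty set $S\subseteq[n]$, let $\cM_S$ post the price $v_j$ with probability $w_j/w(S)$ for each $j\in S$. Explicitly, with $\lambda=1/w(S)$,
\[
x_i=\lambda\sum_{j\in S,\ j\le i}\frac{v_j-v_{j-1}}{v_j},\qquad
p_i=\lambda\sum_{j\in S,\ j\le i}(v_j-v_{j-1}).
\]
For such a set $S$, and for $k\in[n]$, define
\[
\rho(S)=\frac{\sum_{i\in S}w_iR_i(f)-\epsilon}{w(S)},\qquad
S_k=\{i\in[n]: R_i(f)\ge R_k(f)\}.
\]

\begin{theorem}\label{thm_main}
For a single buyer, any estimate $f$ with support $V$ and any $\epsilon\ge0$, the optimal guarantee is
\[
\gamma=\max\{v_0,\rho(S_1),\dots,\rho(S_n)\}.
\]
An optimal mechanism is found with $O(n\log n)$ arithmetic operations and comparisons, as follows.
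\begin{enumerate}
\item If $\gamma=v_0$, take $x_i=1$ and $p_i=v_0$ for all $i$.
\item If $\gamma=\rho(S_k)$, take $\cM_{S_k}$. When $f$ is regular, $S_k=\{a,\dots,b\}$ for some $1\le a\le b\le n$, so that $\lambda=1/\sum_{j=a}^b\frac{v_j-v_{j-1}}{v_j}$ and
\[
x_i=\begin{cases}
0& i<a,\\
\lambda\sum_{j=a}^i\frac{v_j-v_{j-1}}{v_j}& a\le i\le b,\\
1& i>b.
\end{cases}
\]
\end{enumerate}
\end{theorem}

The only fact about mechanisms that we need is the classical optimality of posted prices. We include its proof.

\begin{lemma}\label{lem_price}
For every mechanism $\cM$ and every distribution $g$ on $V$, $Rev(\cM,g)\le\max_iR_i(g)$.
\end{lemma}
\begin{proof}
Put $x_{-1}=p_{-1}=0$ and $\pi_i=x_i-x_{i-1}$. For $i\ge1$, IC gives $v_{i-1}\pi_i\le p_i-p_{i-1}\le v_i\pi_i$, and hence $\pi_i\ge0$. Also $\pi_0\ge0$, and IR gives $p_0\le v_0\pi_0$. Since $\sum_i\pi_i=x_n\le1$,
\begin{equation}\label{eq_price}
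Rev(\cM,g)=\sum_{i=0}^nq_i(g)(p_i-p_{i-1})\le\sum_{i=0}^n\pi_iR_i(g)\le\max_iR_i(g).
\end{equation}
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm_main}]
\emph{The seller can guarantee $\gamma$.} The price $v_0$ always earns $v_0$. If $EMD(f,g)\le\epsilon$, then by \eqref{eq_emd},
\begin{equation}\label{eq_avg}
Rev(\cM_S,g)=\frac{\sum_{i\in S}w_iR_i(g)}{w(S)}\ge\frac{\sum_{i\in S}w_iR_i(f)-\epsilon}{w(S)}=\rho(S).
\end{equation}

\emph{No mechanism guarantees more.} Set $q_0(g)=1$ and $q_i(g)=\min\{q_i(f),\gamma/v_i\}$ for $i\in[n]$. This sequence is non-negative and non-increasing, so it defines a distribution $g$. Its revenue curve is $R_i(g)=\min\{R_i(f),\gamma\}$, also at $i=0$ because $v_0\le\gamma$. By Lemma~\ref{lem_price}, no mechanism earns more than $\gamma$ on $g$. To see that nature may choose $g$, let $T=\{i\in[n]:R_i(f)>\gamma\}$. If $T$ is empty, then $g=f$. Otherwise $T$ is one of the sets $S_k$, so $\rho(T)\le\gamma$ and
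\[
EMD(f,g)=\sum_{i\in T}w_i\,(R_i(f)-\gamma)=\epsilon+w(T)\,(\rho(T)-\gamma)\le\epsilon.
\]

\emph{Shape and running time.} By \eqref{eq_phi}, $R_i(f)-R_{i+1}(f)=f_i\phi_i$ for $i<n$. For regular $f$ the curve therefore first rises and then falls, so each $S_k$ is an interval. For any $f$, the sets $S_k$ are prefixes of the list of indices sorted by decreasing $R_i(f)$. Running sums along this list give all the numbers $\rho(S_k)$.
\end{proof}

On rational input, all numbers in this computation have polynomial length, so the algorithm also runs in polynomial time in the bit model.

\subsection{Irregular Distribution and Ties}\label{sec_irregular}
Theorem~\ref{thm_main} already covers irregular estimates, for which $S_k$ may have gaps. This section is not needed for its proof. It shows that our reading of the original statement is the right one.

\begin{property}\label{prop_unique}
In Theorem~\ref{thm_main}, if $\gamma\notin\{R_0(f),\dots,R_n(f)\}$, the optimal mechanism is unique.
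\end{property}
\begin{proof}
Take $g$ and $T$ from the proof above, and let $\cM$ be optimal. The sequence $q_i(g)$ is positive and strictly decreasing, and $R_i(g)=\gamma$ exactly when $i\in T$. Since $Rev(\cM,g)\ge\gamma>0$, equality holds throughout \eqref{eq_price}. Hence $\pi$ is a probability vector supported on $T$, and $p_i-p_{i-1}=v_i\pi_i$ for all $i$. That is, $\cM$ posts a price drawn from $\pi$.

For distinct $i,j\in T$, lower $R_i(g)$ by $t/w_i$ and raise $R_j(g)$ by $t/w_j$. For small $t$ of either sign, the result is the revenue curve of a distribution at the same distance from $f$. On it $\cM$ earns $\gamma+t(\pi_j/w_j-\pi_i/w_i)$, which must be at least $\gamma$. Thus $\pi$ is proportional to $w$ on $T$, and $\cM=\cM_T$.
\end{proof}

\paragraph{Ties.} Let $V=\{1,2\}$, $f=(\frac14,\frac34)$ and $\epsilon=\frac14$. Then $\gamma=v_0=\rho(S_1)=1$, and every mixture of the two prices is optimal. So the characterization describes one optimal mechanism, and cannot in general describe all of them.

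\paragraph{The definition of regularity.} \citet{li2019} assume that $v_i-q_{i+1}(f)/f_i$ is non-decreasing. This agrees with \eqref{eq_phi} when the values are spaced one unit apart. For other value sets it does not imply the interval form. Take
\[
V=\{10,20,40,80\},\qquad f=(0.2,\,0.5,\,0.1,\,0.2),\qquad \epsilon=1.
\]
Their sequence is $(6,\,19.4,\,38,\,80)$, which increases. However, $R(f)=(10,16,12,16)$ and every $w_i$ equals $\frac12$, so $\gamma=\rho(\{1,3\})=15$. By Property~\ref{prop_unique}, the only optimal allocation is $(0,\frac12,\frac12,1)$. It is neither constant nor of the interval form.

\subsection{Continuous Distribution}\label{sec_cont}
Now let the value set be $[0,\infty)$. Write $q_g(v)=\Pr_{u\sim g}[u\ge v]$ and $R_g(v)=v\,q_g(v)$, and let $w$ be the measure $dv/v$. The identity \eqref{eq_emd} becomes
\[
EMD(f,g)=\int_0^\infty|q_f-q_g|\,dv=\int|R_f-R_g|\,dw.
\]
When $0<w(S)<\infty$, let $\cM_S$ post a price drawn from $w$ restricted to $S$ and normalized.

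\begin{theorem}\label{thm_cont}
Let $f$ be a distribution on $[0,\infty)$ and let $\epsilon>0$. Suppose that $\gamma>0$ satisfies $\int(R_f-\gamma)^+dw=\epsilon$ and that $S=\{v:R_f(v)>\gamma\}$ is bounded. Then $\cM_S$ is optimal for a single buyer, and its guarantee is $\gamma$. Such a $\gamma$ exists whenever $f$ has a finite mean $\mu>\epsilon$.
\end{theorem}
\begin{proof}
The set $S$ is bounded and lies above $\gamma$, so $w(S)<\infty$. Also $w(S)>0$ because $\epsilon>0$. As in \eqref{eq_avg}, $\cM_S$ guarantees $(\int_SR_f\,dw-\epsilon)/w(S)=\gamma$. The distribution $g$ with $q_g(v)=\min\{q_f(v),\gamma/v\}$ for $v>0$ is at distance $\epsilon$ from $f$ and has $R_g\le\gamma$.

It remains to apply Lemma~\ref{lem_price} to $g$. The payment rule $p$ of any mechanism is non-decreasing by IC. Choose nested finite grids containing $0$ whose union contains the non-negative rationals and the countably many discontinuities of $p$. Let $u_m$ be the value $u\sim g$ rounded down to the $m$th grid. The revenue curve of $u_m$ agrees with $R_g$ on that grid, so $\mathbb E[p(u_m)]\le\gamma$ by the lemma. Since $p(0)\le p(u_m)\uparrow p(u)$, monotone convergence gives $\mathbb E[p(u)]\le\gamma$.

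Finally, suppose that $\epsilon<\mu<\infty$. The function $t\mapsto\int_0^\infty(q_f(v)-t/v)^+dv$ is continuous by dominated convergence. It equals $\mu$ at $t=0$, and it vanishes at $t=\mu$ by Markov's inequality. So it takes the value $\epsilon$ at some $\gamma>0$. The set $S$ is bounded because a finite mean forces $R_f(v)\to0$ as $v\to\infty$.
\end{proof}

If $f$ has no atoms, then $S$ is open, and hence a union of at most countably many disjoint intervals $(a_i,b_i)$. For $v>0$ the allocation is
\[
x(v)=\lambda\sum_i\ln\frac{\min\{v,b_i\}}{\min\{v,a_i\}},\qquad \lambda=1\Big/\sum_i\ln\frac{b_i}{a_i}.
\]
This is the formula in Theorem~2 of \citet{li2019}, except that we do not assert that the number of intervals is finite. It is finite if $R_f$ meets the level $\gamma$ finitely often. There is a single interval if $R_f$ is unimodal.

If $\epsilon\ge\mu$, nature can move all mass to $0$, and every price is optimal with guarantee $0$. Some condition on the tail is necessary. For $q_f(v)=\min\{1,1/v\}$, the mechanism $\cM_{[1,h]}$ guarantees $1-\epsilon/\ln h$, which tends to $1$ as $h\to\infty$. But replacing each value $u$ by $(u-\epsilon)^+$ makes the revenue of every price less than $1$, so no random price is optimal.

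\section{Conclusion and Future Direction}
For one buyer on a finite value set, the max-min mechanism follows from writing the earth mover's distance in terms of revenue curves and choosing the best of $n+1$ guarantees. The averaging step uses the fact that revenue is linear in the distribution. This fails for several independent buyers with a common distribution, and it would be interesting to find an inequality that can replace \eqref{eq_avg} in that setting.

\end{document}
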